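# Admissibility of convex-loss classifiers: least squares versus the other losses

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Admissibility; Partial order; Classification comparison; Logistic regression; Support vector machine; Least squares.

**MSC 2010:** Primary 62C15; secondary 62H30

**Abstract:** We order two-class classification rules by their expected error rates at a fixed sample size, simultaneously over all continuous distributions. We then ask which convex losses give rules that cannot be improved in this order. The answer is complete for nonnegative, classification-calibrated convex losses in dimension at least three, used with a fixed ridge penalty in a linear model or a Gaussian-type kernel model. Least squares is admissible at every sample size, and every non-quadratic loss is inadmissible at all sufficiently large sample sizes. For linear models the inadmissibility also holds without a penalty, with the lasso, and with cross-validation over a bounded range of penalty weights. In particular, for such dimensions and sample sizes, logistic regression and the support vector machine with an intercept each have a randomized competitor that is never worse. The competitor is strictly better whenever both classes have positive densities and the Bayes error rate is below one half. On suitable distributions depending on the sample size $n$, the gain is at least of order $1/n$, and for kernel rules without an intercept it stays bounded away from zero.

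## 1. INTRODUCTION

The strongest comparison between two classification methods is that one is never worse than the other, whatever the distribution. Chang (2020) introduced a partial order on classifiers that implies an ordering of their error rates, and used it to obtain comparisons of this kind. His order refers to the Bayes classifier, and his applications assume training without estimation error. His second experiment shows that a comparison can reverse when the training set is finite. This leaves open whether the methods used in practice can be improved uniformly once estimation error is counted.

We answer this question for rules that minimize a convex loss, which include logistic regression, the support vector machine (SVM) and least squares. All classification-calibrated losses lead to the Bayes classifier when their population risk is minimized over all functions (Bartlett, Jordan, & McAuliffe, 2006), so a choice among them needs a finer criterion. Efron (1975) and Lee & Wang (2015) compare asymptotic efficiencies in normal models. Ben-David et al. (2012) compare worst-case guarantees and favour the hinge loss. Mai & Liao (2019) find the square loss optimal in a high-dimensional mixture model. None of these results says whether a rule is dominated over all distributions. Classical admissibility results are also restricted: to normal populations in Kiefer & Schwartz (1965), and to competitors within the nearest neighbour family in Cover & Hart (1967).

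We restrict neither the competitor nor the form of the densities. Our main result (Corollary 1) concerns two classes, dimension $d\ge3$, nonnegative calibrated convex losses, and ridge-penalized linear or Gaussian-type kernel models. For all large sample sizes, such a rule is admissible if and only if its loss is quadratic.

The reason is a failure of symmetry. With a non-quadratic loss, a label at one location can attract the prediction at a second location, while labels at the second repel the prediction at the first. When this happens, changing a few predictions lowers the error rate by a nonnegative multiple of a square.

Several earlier ideas are related to this argument. Cohen (1966) showed that asymmetry can make a linear estimator of a normal mean inadmissible. Trading leave-one-out predictions among the labelings of $n+1$ points underlies the one-inclusion graph of Haussler, Littlestone, & Warmuth (1994). Bleakley & Ramdas (2026) obtain a gain in the form of a square when comparing a kernel rule with a fair coin, given one observation from each class.

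Section 2 defines the partial order and gives a criterion for improvement. Section 3 applies it to linear and kernel rules and then treats least squares. Section 4 works out a small example, and Section 5 discusses limitations and open questions. The proofs are collected in the Appendix.

## 2. A PARTIAL ORDER RELATION ON CLASSIFICATION RULES

Let $(X,Y)$ have distribution $P$ on $\mathbf R^d\times\{-1,+1\}$, and write $P(A,\pm)=P(X\in A,\ Y=\pm1)$. Call $P$ *continuous* if $X$ has a density. Call it *regular* if $P(\cdot,+)$ and $P(\cdot,-)$ have almost everywhere positive densities and the Bayes error rate is below $1/2$.

Let $S$ consist of $n$ independent draws from $P$. A *rule* is a measurable function $H(x;S)\in[0,1]$, the probability of predicting $+1$ at $x$. Its error rate on an independent pair $(X,Y)$, averaged over $S$, is

$$\mathrm{Err}_P(H)=P(Y=1)-E\{Y H(X;S)\}.$$

**Definition 1.** *For a fixed $n$, write $\bar H\le H$ if $\mathrm{Err}_P(\bar H)\le \mathrm{Err}_P(H)$ for every continuous $P$. The rule $H$ is inadmissible if some $\bar H\le H$ has a strictly smaller error rate for some continuous $P$. Otherwise it is admissible.*

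After identifying rules with equal error rates, this is a partial order whose minimal elements are the admissible rules. The next condition involves only the predictions of a rule, so it can be checked without knowing $P$ or the Bayes classifier.

**Definition 2.** *Let $U,V\subset\mathbf R^d$ be disjoint Borel sets. Let $\mathcal B$ be a permutation-invariant Borel set of labeled samples of size $n-2$ having no point in $U\cup V$. We call $(U,V,\mathcal B)$ a reversal for $H$ if the following hold whenever $S$ consists, in any order, of a member of $\mathcal B$ and two further observations:*

*(i) if one of the two lies in $U$ with label $y$ and the other lies in $V$, then $H$ predicts $y$ throughout $V$;*

*(ii) if both lie in $V$ with label $y$, then $H$ predicts $-y$ throughout $U$.*

Given a reversal, let $\bar H$ agree with $H$ except in the following four cases, in each of which the rest of $S$ belongs to $\mathcal B$.

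| Two further observations | Test point in | $H$ predicts | $\bar H$ predicts |
|---|---|---|---|
| $(U,+),\ (V,-)$ | $V$ | $+$ | $-$ |
| $(V,+),\ (V,+)$ | $U$ | $-$ | $+$ |
| $(V,-),\ (V,-)$ | $U$ | $+$ | $-$ |
| $(U,-),\ (V,\text{either label})$ | $V$ | $-$ | by a fair coin |

**Theorem 1.** *If $(U,V,\mathcal B)$ is a reversal for $H$, then for every distribution $P$,*

$$\mathrm{Err}_P(H)-\mathrm{Err}_P(\bar H)=\binom n2P^{n-2}(\mathcal B)\,P(U,+)\,\{P(V,+)-P(V,-)\}^2\ \ge\ 0. \tag{1}$$

Each of the four changes is harmful for some distributions, but their combined effect never is.

## 3. APPLICATIONS TO CONVEX LOSSES

Throughout, a *loss* is a convex function $\ell:\mathbf R\to[0,\infty)$ that is differentiable at zero with $\ell'(0)<0$. For convex functions, this condition at zero is equivalent to classification calibration (Bartlett, Jordan, & McAuliffe, 2006). No further smoothness is assumed.

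A loss is *quadratic* if it is a polynomial of degree two on all of $\mathbf R$. The hinge, squared hinge, logistic, probit and exponential losses are not quadratic.

### 3.1. Linear rules

A *linear rule* predicts the sign of $\hat f(x)$, where $\hat f$ minimizes

$$\sum_{i=1}^n\ell\{y_if(x_i)\}+\lambda\,\Omega(w),\qquad f(x)=w\cdot x+b. \tag{2}$$

The intercept $b$ is either free or fixed at zero. The penalty $\Omega$ is continuous and nonnegative with $\Omega(0)=0$, and need not be convex. The weight $\lambda$ may be chosen from the data in any way within a bounded interval $[0,\Lambda]$. Both $\Omega$ and $\Lambda$ may depend on $n$. Any minimizer may be used, and the prediction is arbitrary if none exists or if $\hat f(x)=0$.

**Theorem 2.** *Let $\ell$ be a non-quadratic loss and $d\ge3$. There are $n_0$ and $c_0>0$, depending only on $\ell$ and $d$, such that for every $n\ge n_0$ and every linear rule $H$ with this loss, some rule $\bar H$ satisfies:*

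*(a) $\mathrm{Err}_P(\bar H)\le\mathrm{Err}_P(H)$ for every $P$, continuous or not;*

*(b) $\mathrm{Err}_P(\bar H)\le\mathrm{Err}_P(H)-c_0/n$ for some continuous $P$;*

*(c) if the intercept is free, $\mathrm{Err}_P(\bar H)<\mathrm{Err}_P(H)$ for every regular $P$.*

The logistic loss with $\lambda=0$ gives ordinary logistic regression. Part (c) then applies even when the logistic model is correct, provided that $X$ has a positive density and the coefficients are not all zero.

### 3.2. Kernel rules

Call a positive semidefinite kernel *Gaussian-type* if $K(x,x')=\varphi(|x-x'|^2)$, where $\varphi$ is real-analytic on $[0,\infty)$, $\varphi'<0$, and $\varphi(s)\to0$ as $s\to\infty$. Gaussian and inverse multiquadric kernels of any bandwidth are examples. For a fixed $\lambda>0$, a *kernel rule* predicts the sign of a minimizer of

$$\sum_{i=1}^n\ell\{y_if(x_i)\}+\frac\lambda2\|g\|_K^2,\qquad f=g+b, \tag{3}$$

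where $g$ ranges over the reproducing kernel Hilbert space of $K$. The conventions for $b$ and for ties are as above.

**Theorem 3.** *Let $\ell$ be a non-quadratic loss, $d\ge3$, $K$ Gaussian-type and $\lambda>0$. There are $n_0$ and $c_0>0$, depending only on these choices, such that for every $n\ge n_0$ and every corresponding kernel rule $H$, some rule $\bar H$ satisfies:*

*(a) $\mathrm{Err}_P(\bar H)\le\mathrm{Err}_P(H)$ for every $P$;*

*(b) for some continuous $P$, the difference is at least $c_0/n$, and it is at least $c_0$ if there is no intercept;*

*(c) $\mathrm{Err}_P(\bar H)<\mathrm{Err}_P(H)$ for every regular $P$.*

Thus, for a Gaussian-kernel SVM with a fixed cost parameter and no intercept, the largest gain available without harm on any distribution does not vanish as $n$ grows.

### 3.3. Least squares

**Theorem 4.** *Let $\ell$ be quadratic and $d\ge1$. With or without an intercept, the following rules are admissible:*

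*(a) the kernel rule (3) with a Gaussian-type kernel, for every $n\ge1$;*

*(b) the linear rule (2) with $\Omega(w)=|w|^2/2$ and fixed $\lambda>0$, for every $n\ge1$;*

*(c) the linear rule with $\lambda=0$, for every $n\ge d+1$.*

*Moreover, if $H$ is one of these rules and $\bar H\le H$, then $\bar H=H$ almost everywhere.*

This direction uses classical tools: uniqueness of a Bayes rule, the Gaussian process interpretation of penalized least squares (Kimeldorf & Wahba, 1970), and absorption of a normalizing constant into the prior, as in Kiefer & Schwartz (1965). Together, Theorems 2–4 give the characterization.

**Corollary 1.** *Let $d\ge3$ and fix a loss $\ell$ and $\lambda>0$. Consider the ridge-penalized linear rule or a Gaussian-type kernel rule, with or without an intercept. For all sufficiently large $n$, the rule is admissible if and only if $\ell$ is quadratic.*

**Remark 1:** For the logistic and exponential losses, Theorems 2 and 3 also hold when $d=2$, as shown in the Appendix.

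**Remark 2:** Some restriction on the dimension is necessary. If $d=1$ and there is no intercept, the ridge solution has the sign of $\sum y_ix_i$ for every loss. All these rules therefore coincide with least squares and are admissible.

## 4. A NUMERICAL EXAMPLE

Take the linear SVM in the plane with $n=4$, no intercept, $\ell(t)=(1-t)_+$ and penalty $|w|^2/2$. Put

$$r=(10,0),\qquad u=(0.6,\,0.6),\qquad v=(-0.04,\,0.02).$$

The observations $(r,+)$ and $(r,-)$ contribute $2+(10|w_1|-1)_+$ to the objective. In each row below, the other two observations have margins less than one. Hence $\hat w$ is the sum of their vectors $y_ix_i$, with its first coordinate clipped to $[-0.1,0.1]$.

| Other two observations | $\hat w$ | Fitted value |
|---|---|---|
| $(u,+),\ (v,+)$ | $(0.1,\ 0.62)$ | $\hat f(v)=0.0084$ |
| $(u,+),\ (v,-)$ | $(0.1,\ 0.58)$ | $\hat f(v)=0.0076$ |
| $(v,+),\ (v,+)$ | $(-0.08,\ 0.04)$ | $\hat f(u)=-0.024$ |

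Reversing both labels negates $\hat w$. By continuity, small balls $R,U,V$ around $r,u,v$ give a reversal, where $\mathcal B$ consists of the oppositely labeled pairs in $R$. The gain (1) is

$$12\,P(R,+)P(R,-)P(U,+)\{P(V,+)-P(V,-)\}^2 .$$

If $P(R,+)=P(R,-)=P(U,+)=1/5$ and $P(V,+)=2/5$, it equals $48/3125$. The modified SVM thus gains about 1.5 percentage points on this distribution and loses on none.

## 5. DISCUSSION

Calibration does not distinguish among the usual convex losses, whereas admissibility separates least squares from all the others. This does not mean that least squares has a smaller error rate than logistic regression or the SVM in a given problem. The improved rules are modifications of the original ones, constructed to establish dominance and not for practical use. The distributions in part (b) of Theorems 2 and 3 depend on $n$, and the guaranteed gain at a fixed distribution may be extremely small.

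It remains to determine how large a uniform improvement can be, and whether a natural algorithm achieves one. We have not treated general losses in dimensions one and two, least squares with non-quadratic penalties, or more than two classes. It is also natural to ask whether least squares keeps its special position when rules are ordered by ROC performance, as in the second partial order of Chang (2020).

## APPENDIX

**Proof of Theorem 1.** Put $p_\pm=P(U,\pm)$, $q_\pm=P(V,\pm)$ and $M=\binom n2P^{n-2}(\mathcal B)$. The four cases in the table are disjoint. In order, they reduce the error rate by

$$2Mp_+q_-(q_--q_+),\quad Mq_+^2(p_+-p_-),\quad Mq_-^2(p_--p_+),\quad 2Mp_-(q_++q_-)\frac{q_+-q_-}{2}.$$

The terms containing $p_-$ cancel, and the others sum to $Mp_+(q_+-q_-)^2$. ■

The proofs of Theorems 2 and 3 first produce the signs required by Definition 2 in an idealized planar problem, and then reproduce that problem with actual observations. Until the proof of Theorem 4, $\ell$ is non-quadratic. By rescaling the objective and the kernel, we assume $\ell'(0)=-1$ and, in (3), $\lambda=1$.

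We use the following stability property.

**(S)** *Let finite convex functions $J_k$ on a Euclidean space converge pointwise to a finite $J$ whose set of minimizers is nonempty and compact. Then $J_k$ is coercive for large $k$, and every sequence with $J_k(w_k)\le\min J_k+o(1)$ approaches that set.*

Indeed, the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8). Fix a minimizer $w^*$ of $J$. On the boundary of an $\epsilon$-neighbourhood of the minimizing set, $J_k-J_k(w^*)$ eventually exceeds a positive constant. By convexity it exceeds that constant outside as well, and grows at least linearly.

Property (S) also covers our Hilbert space problems. Their fitted values depend on finitely many vectors only through the Gram matrix $G$. We may replace these vectors by the columns of $G^{1/2}$, which are continuous in $G$.

For $\tau\in\mathbf R$, define the even convex function

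$$\psi_\tau(t)=\ell(\tau+t)+\ell(\tau-t).$$

**Lemma 1.** *Fix $\sigma,\theta_0>0$ and let $\gamma_\tau(\theta)=\arg\min_t\{(t-\theta)^2/2+\sigma^2\psi_\tau(t)\}$. For some $\tau$, the even function $\gamma_\tau(\theta)/\theta$ has a limit at zero and is not constant on $(0,\theta_0]$.*

*Proof.* The right derivative of $\ell$ is monotone, so it is differentiable at almost every $\tau$. At such a point, all subgradients of $\psi_\tau$ at $t$ equal $2\ell''(\tau)t+o(t)$. Hence $\gamma_\tau(\theta)/\theta\to\{1+2\sigma^2\ell''(\tau)\}^{-1}$.

Suppose the lemma fails. Then $\gamma_\tau$ is linear on $[0,\theta_0]$ for almost every $\tau$, and by (S) for every $\tau$. Denote its slope by $\rho_\tau$.

Let $\nu$ be the measure $\sigma^2\ell''+\frac12\mathrm{Leb}$, where $\ell''$ is the distributional second derivative. For $t>0$, the optimality condition $\theta\in t+\sigma^2\partial\psi_\tau(t)$ reads

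$$\gamma_\tau(\theta)=t\iff \nu\big((\tau-t,\tau+t)\big)\le\theta\le\nu\big([\tau-t,\tau+t]\big).$$

If $\tau$ is not an atom of $\nu$, then $\partial\psi_\tau(0)=\{0\}$. Thus $\rho_\tau>0$, and $\gamma_\tau$ is injective on $[0,\theta_0]$. For such $\tau$ it follows that

$$\nu\big((\tau-t,\tau+t)\big)<\theta_0\ \Longrightarrow\ \nu\big((\tau-t,\tau+t)\big)=\nu\big([\tau-t,\tau+t]\big)=t/\rho_\tau. \tag{A.1}$$

If $\nu$ had an atom at $a$, a non-atom $\tau>a$ close enough to $a$ would violate (A.1) with $t=\tau-a$. So $\nu$ has no atoms, and the open intervals $I$ with $\nu(I)<\theta_0$ cover $\mathbf R$.

Let $D$ be a cumulative function of $\nu$. Whenever $\tau\pm2t\in I$, (A.1) gives

$$D(\tau+2t)-D(\tau-2t)-2\{D(\tau+t)-D(\tau-t)\}=0.$$

For a smooth function the left side is $2t^3D'''(\tau)+o(t^3)$. Mollifying therefore shows that $D'''=0$ on $I$ in the sense of distributions. Hence $D$ is a polynomial of degree at most two on $\mathbf R$. Being monotone, it is affine. Then $\ell''$ is constant, and since a loss cannot be affine, $\ell$ is quadratic. This is a contradiction. ■

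Given points $u,v$, consider the following six two-point samples $T$, each with a sign condition on a function $f$:

$$\begin{aligned} T&=\{(u,y),(v,y')\}: & y f(v)&>0,\\ T&=\{(v,y),(v,y)\}: & y f(u)&<0,\end{aligned}\qquad y,y'\in\{-1,+1\}. \tag{A.2}$$

**Lemma 2.** *Let $\Phi$ be a continuous map from $\mathbf R^2$ to a Hilbert space, and put $K_0(x,z)=\langle\Phi(x),\Phi(z)\rangle$. Suppose that $\|\Phi(x)\|=O(|x|)$ near zero and that, for a positive function $\chi$ and all $e,x\in\mathbf R^2$,*

$$K_0(\epsilon e,x)=\epsilon\,\chi(x)\,e\cdot x+o(\epsilon)\qquad(\epsilon\downarrow0). \tag{A.3}$$

*Let $r=(1,0)$, and let $f_T$ be the function $f=\langle w,\Phi(\cdot)\rangle$ that minimizes*

$$\tfrac12\|w\|^2+\psi_\tau\{f(r)\}+\sum_{(x,y)\in T}\ell\{yf(x)\}. \tag{A.4}$$

*Then there are $\tau$ and distinct $u,v\notin\{0,r\}$ such that $f_T$ satisfies (A.2) for all six samples $T$.*

*Proof.* Comparison with $w=0$ gives $\|w\|^2\le4\ell(0)$ at the minimizer, for every $\tau$ and every $T$ with at most two points.

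Let $T$ consist of $j\in\{1,2\}$ copies of $(x,+)$. The optimality condition is

$$w=\beta\Phi(x)-\xi\Phi(r),\qquad \beta\in-j\,\partial\ell\{f_T(x)\},\qquad \xi\in\partial\psi_\tau\{f_T(r)\}.$$

As $x\to0$ we have $f_T(x)\to0$, and so $\beta\to j$, uniformly in $\tau$.

Put $\sigma^2=K_0(r,r)$, which is positive by (A.3), and put $\theta=\beta K_0(x,r)$. Then $f_T(r)+\sigma^2\xi=\theta$, so $f_T(r)=\gamma_\tau(\theta)$. Writing $\kappa(\theta)=\{1-\gamma_\tau(\theta)/\theta\}/\sigma^2$, we obtain for $\theta\ne0$

$$f_T(z)=\beta\{K_0(x,z)-\kappa(\theta)K_0(x,r)K_0(r,z)\}. \tag{A.5}$$

The expression in braces is symmetric in $x$ and $z$ except through $\kappa(\theta)$.

*Choice of $\tau$ and $u$.* Take $j=1$ and $x=(s,s)$. There is $s_0>0$, independent of $\tau$, such that $K_0(x,r)>0$ and $\beta\ge1/2$ for $0<s\le s_0$. By (A.3), $\Phi(x)$ and $\Phi(r)$ are linearly independent, because $x$ and $r$ are. Thus $\beta$ is determined by $f_T(x)$ and $f_T(r)$, and is continuous in $s$.

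Consequently, for every $\tau$, the quantity $\theta$ takes all values in $(0,\theta_0]$ as $s$ varies, where $\theta_0=K_0\{(s_0,s_0),r\}/2$. Choose $\tau$ by Lemma 1 and let $\kappa_0=\lim_{\theta\to0}\kappa(\theta)$. Then choose $u=(s,s)$ whose value $\kappa_1=\kappa(\theta)$ differs from $\kappa_0$. Denote its coefficient $\beta$ by $\beta_1$.

*Choice of $v$.* Let $\varsigma=\mathrm{sign}(\kappa_0-\kappa_1)$. Since $r$ and $u$ are independent, some $e\in\mathbf R^2$ solves

$$\chi(r)\,e\cdot r=\varsigma,\qquad \chi(u)\,e\cdot u=\varsigma\,\frac{\kappa_0+\kappa_1}{2}K_0(u,r).$$

Set $v=\epsilon e$ and $\Delta=K_0(u,r)|\kappa_0-\kappa_1|/2>0$. For two copies of $(v,+)$, the corresponding $\theta$ is nonzero for small $\epsilon$ and tends to zero. So (A.3) and (A.5) give

$$f_{\{(u,+)\}}(v)=\beta_1\Delta\epsilon+o(\epsilon),\qquad f_{\{(v,+),(v,+)\}}(u)=-2\Delta\epsilon+o(\epsilon).$$

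Adding $(v,y')$ to $\{(u,+)\}$ adds a term to (A.4) that is $O(\epsilon)$-Lipschitz on $\{\|w\|^2\le4\ell(0)\}$. By strong convexity the minimizer moves by $O(\epsilon)$, so the fitted value at $v$ changes by $O(\epsilon^2)$. For small $\epsilon$, this proves (A.2) with $y=1$. Reversing all labels negates $f_T$, which gives the case $y=-1$. ■

**Lemma 3.** *For some $\alpha\in(1/2,1)$, the function $C_\alpha(t)=\alpha\ell(t)+(1-\alpha)\ell(-t)$ has a unique minimizer $c$, and $c>0$.*

*Proof.* The function $C_{1/2}$ is even, convex and nonconstant. So $C_{1/2}'(t^*)>0$ for some $t^*>0$ such that $\ell$ is differentiable at $\pm t^*$. For $\alpha$ slightly above $1/2$, we have $C_\alpha'(0)<0<C_\alpha'(t^*)$, and the minimizers form a compact interval in $(0,t^*)$.

For distinct $\alpha$ these intervals have disjoint interiors. Otherwise $\ell(-t)$ would be constant on an interval of positive $t$, although the slopes of $\ell$ on the negative axis are at most $-1$. Hence all but countably many of the intervals are single points. ■

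Fix such $\alpha$ and $c$. Below, *the objective* means (3) in the kernel case, and (2) without its penalty in the linear case. The penalty is restored later.

**Lemma 4.** *Let $d\ge3$. There are points $a_+,a_-$, a finite labeled sample $F$, and two further distinct locations $u,v$ with the following property. For each $T$ in (A.2), the objective for $F\cup T$, subject to $f(a_\pm)=\pm c$, has a nonempty compact set of minimizers, all of which satisfy (A.2).*

*Proof.* Identify $\mathbf R^2$ with the span of the coordinate vectors $e_1,e_2$.

*Linear case.* Apply Lemma 2 with $\Phi(x)=x$ to obtain $\tau,u,v$. Take $a_\pm=\pm e_3$, so that the constraints mean $b=0$ and $w_3=c$. For $z\perp e_3$, the pair

$$\Pi(z,t)=\{(z+te_3/c,\,+),\ (z-te_3/c,\,-)\}$$

then contributes $\psi_t(w\cdot z)$ to the objective.

We use such pairs to imitate a ridge penalty. Choose points of differentiability $t_1<t_2$ with $m=\ell'(t_2)-\ell'(t_1)>0$, and put $\Delta_h(t)=\psi_t(h)-\psi_t(0)$. Expanding an antiderivative of $\ell$ at $t_1$ and $t_2$ gives

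$$\int_{t_1}^{t_2}\Delta_h(t)\,dt=mh^2+o(h^2).$$

Since $\ell'$ is monotone, $\int_{t_1}^{t_2}|\ell'(t\pm h)-\ell'(t)|\,dt=O(|h|)$. Thus $\Delta_h$ has total variation $O(|h|)$ on $[t_1,t_2]$.

Let $\Gamma=\{t_1+i(t_2-t_1)/L:1\le i\le L\}$ and $\eta^2=(t_2-t_1)/(2mL)$. For each fixed $s$, as $L\to\infty$,

$$\sum_{t\in\Gamma}\Delta_{\eta s}(t)=\frac{L}{t_2-t_1}\{m\eta^2s^2+o(\eta^2)\}+O(\eta)\longrightarrow\frac{s^2}2 .$$

Let $F$ consist of $\Pi(r,\tau)$ and all $\Pi(\eta e_j,t)$ with $j\ne3$ and $t\in\Gamma$. Up to additive constants, the constrained objective converges to (A.4) plus $\sum_{j>3}w_j^2/2$. By (S), any sufficiently large $L$ works.

*Kernel case.* Write $K_x=K(\cdot,x)$. With and without an intercept, respectively, let

$$\Phi(x)=K_x-K_{\mathbf 0},\qquad \Phi(x)=K_x-\frac{\varphi(|x|^2)}{\varphi(0)}K_{\mathbf 0},$$

where $\mathbf 0$ is the origin. In both cases $\|\Phi(x)\|^2\le2\{\varphi(0)-\varphi(|x|^2)\}=O(|x|^2)$, and (A.3) holds with $\chi(x)=-2\varphi'(|x|^2)$. Take $\tau,u,v$ from Lemma 2. For $h>0$, set

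$$a_\pm=\pm he_3,\qquad h'=\frac{h\tau\varphi'(0)}{c\,\varphi'(1)},\qquad r_\pm=r\pm h'e_3,\qquad F=\{(r_+,+),(r_-,-)\}.$$

Reflection of the third coordinate is an isometry of the Hilbert space. Hence $g$ splits orthogonally into its even and odd parts, $g=g^e+g^o$, and likewise $K_x=K_x^e+K_x^o$. The constraints become

$$g^e(a_+)+b=0,\qquad g^o(a_+)=c.$$

Under the first constraint, $g^e(x)+b=\langle g^e,\Phi_h(x)\rangle$. Here $\Phi_h(x)=K^e_x-K^e_{a_+}$ if there is an intercept. Otherwise $\Phi_h(x)$ is the component of $K_x^e$ orthogonal to $K^e_{a_+}$. As $h\to0$, we have $\Phi_h(r_+)\to\Phi(r)$ and $\Phi_h(x)\to\Phi(x)$ for $x\in\mathbf R^2$.

Under the second constraint, $g^o=cK^o_{a_+}/\|K^o_{a_+}\|^2+\tilde g$ with $\tilde g\perp K^o_{a_+}$. Thus $g^o(r_+)=\tau_h+\langle\tilde g,z_h\rangle$, where $z_h$ is the component of $K^o_{r_+}$ orthogonal to $K^o_{a_+}$. We have $\|z_h\|\to0$ and

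$$\tau_h=c\,\frac{\varphi\{1+(h-h')^2\}-\varphi\{1+(h+h')^2\}}{\varphi(0)-\varphi(4h^2)}\longrightarrow\tau .$$

Since $g^o$ vanishes on $\mathbf R^2$, the constrained objective equals, up to a constant,

$$\tfrac12\|g^e\|^2+\tfrac12\|\tilde g\|^2+\sum_{\pm}\ell\{\tau_h+\langle\tilde g,z_h\rangle\pm\langle g^e,\Phi_h(r_+)\rangle\}+\sum_{(x,y)\in T}\ell\{y\langle g^e,\Phi_h(x)\rangle\}.$$

Its unique unconstrained minimizer automatically meets the orthogonality requirements, because the vectors have been projected. As $h\to0$, this objective converges to (A.4) plus $\|\tilde g\|^2/2$. By (S), any sufficiently small $h$ works. ■

**Proof of Theorems 2 and 3.**

*Step 1: replacing the constraints by observations.* Put $N=n-2-|F|$. Call a sample $Z$ of $N$ observations located at $a_+$ and $a_-$ *typical* if:

- each location carries at least $N/3$ observations;
- the fraction $\alpha_+$ of positive labels at $a_+$ and the fraction $\alpha_-$ of negative labels at $a_-$ are within $N^{-1/3}$ of $\alpha$.

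We claim that, for large $N$ and every typical $Z$, the objective for $Z\cup F\cup T$ has a nonempty compact set of minimizers, all satisfying (A.2).

The locations are fixed, so we may work in a fixed finite-dimensional parameter space. Consider any sequence of typical samples with $N\to\infty$. Pass to a subsequence along which the proportions $s_\pm$ at the two locations converge. The contribution of $Z$, divided by $N$, is

$$s_+C_{\alpha_+}\{f(a_+)\}+s_-C_{\alpha_-}\{-f(a_-)\}.$$

On the linear space of attainable pairs $(f(a_+),f(a_-))$, its limit has the unique minimizer $(c,-c)$.

Let $A_N\ge0$ be the contribution of $Z$ minus its minimum. Let $J$ be the objective for $F\cup T$, and let $f^*$ be a constrained minimizer from Lemma 4. By (S), $A_N$ vanishes at some $f_N\to f^*$. Also, $A_N\to\infty$ uniformly on any set where the pair stays away from $(c,-c)$.

Take a bounded open convex neighbourhood $\mathcal O$ of the constrained minimizers on which (A.2) holds. By compactness there is $\delta>0$ such that every boundary point of $\mathcal O$ either has $J\ge J(f^*)+\delta$ or violates a constraint by at least $\delta$. For large $N$, therefore, $J+A_N$ is larger throughout the boundary than at $f_N\in\mathcal O$. By convexity its minimizers exist and lie in $\mathcal O$. This proves the claim.

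*Step 2: obtaining a reversal.* Fix a large $n$. There are finitely many typical samples. By (S), the conditions (A.2) persist when each observation and the test point move within closed balls of a sufficiently small radius.

In the linear case, now multiply all locations by a number $A$. After reparametrization this leaves the sum of losses unchanged and replaces the penalty by $\lambda\Omega(w/A)$. That penalty is nonnegative, and it tends to zero as $A\to\infty$, uniformly for $\lambda\le\Lambda$ and bounded $w$. As the radius tends to zero and $A\to\infty$, penalized minimizers therefore exist and are approximate minimizers in the sense of (S). So a small radius and a large $A$ preserve (A.2) for all of them. From now on, use these rescaled locations and balls.

Let $U$ and $V$ be the balls around $u$ and $v$, taken disjoint from each other and from the remaining balls. Let $\mathcal B$ contain all permutations of the perturbed samples $Z\cup F$ with $Z$ typical. Then $(U,V,\mathcal B)$ is a reversal, and Theorem 1 gives a rule satisfying (a). In the linear case, the required size of $n$ does not depend on $\Omega$ or $\Lambda$.

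*Step 3: a gain of order $1/n$.* For each observation in $F\cup\{(u,+),(v,+)\}$, spread mass $1/n$ uniformly over its ball, with its label. Divide the remaining mass equally between uniform distributions on the balls at $a_+$ and $a_-$, using the label $\pm1$ with probability $\alpha$ on the ball at $a_\pm$. Call this continuous distribution $P_n$. By Chebyshev's inequality,

$$P_n^{n-2}(\mathcal B)\ge\frac{(n-2)!}{N!}\,n^{-|F|}\Big(1-\frac{|F|+2}{n}\Big)^{N}\{1-o(1)\}\longrightarrow e^{-|F|-2}.$$

The gain (1) is $\binom n2n^{-3}P_n^{n-2}(\mathcal B)$, which is at least a positive constant times $1/n$ for all large $n$.

*Step 4: a constant gain for kernel rules without an intercept.* Fix the construction above at one sample size $n_1$, with $P_{n_1}^{n_1-2}(\mathcal B)>0$. For $n\ge n_1$, take $n$ widely separated translates of it, with sets $U_j,V_j$. Let $\mathcal B_j$ consist of the samples in which $n_1-2$ observations form a member of the $j$th translate of $\mathcal B$, and the remaining $n-n_1$ lie in balls of other translates.

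As the separation grows, the Gram matrix entries between translates tend to zero. When they equal zero, problem (3) splits into separate problems. The fitted values are uniformly continuous on the compact set of positive semidefinite Gram matrices with diagonal $\varphi(0)$, and the values in (A.2) are bounded away from zero on the closed balls. For a large separation, each $(U_j,V_j,\mathcal B_j)$ is therefore a reversal.

The $n$ modifications concern disjoint sets of test points. They can be made simultaneously, and their gains add. Let $P$ be the equal mixture of the translates of $P_{n_1}$. Then

$$P^{n-2}(\mathcal B_j)=\binom{n-2}{n_1-2}n^{-(n_1-2)}(1-1/n)^{n-n_1}P_{n_1}^{n_1-2}(\mathcal B)$$

is bounded away from zero in $n$. So is the total gain, $n\binom n2(nn_1)^{-3}P^{n-2}(\mathcal B_1)$.

*Step 5: strict improvement at every regular distribution.* For kernel rules, and for linear rules with an intercept, the set of minimizers is equivariant under translation. Step 2 applies to every minimizer, so every translate of its reversal is a reversal. It remains one when $V$ is replaced by a smaller ball.

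Enumerate the rational translates together with their rational sub-balls of $V$, and average the corresponding modified rules with weights $2^{-j}$, $j\ge1$. If $P$ is regular, the measures $P(\cdot,+)$ and $P(\cdot,-)$ differ, so they differ on some arbitrarily small rational balls. One such ball occurs in the enumeration. For it, every factor in (1) is positive, while all other gains are nonnegative.

Finally, whenever (c) is claimed, average this rule equally with the rule from Step 3 or Step 4. Error rates are affine in the rule, so the result has all the stated properties. ■

**Proof of Remark 1.** For these two losses, $\psi_0$ is analytic and non-quadratic, and $\ell''(0)>0$. Hence Lemmas 1 and 2 hold with $\tau=0$. Take $\alpha=1/2$, for which $C_\alpha$ has the unique minimizer $c=0$, and put both $a_+$ and $a_-$ at the origin.

Let $F$ contain $(r,+)$ and $(r,-)$. In the kernel case, the constrained problem is then exactly (A.4). In the linear case, add $L$ oppositely labeled pairs at each $\eta e_j$, with $\eta^2=1/\{2L\ell''(0)\}$. Up to a constant, their contribution tends to $|w|^2/2$. This gives the conclusion of Lemma 4 for $d=2$. Steps 1–5 apply as before, with the observations at the origin regarded as two groups. ■

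**Proof of Theorem 4.** Write $\ell(t)=a(t-t_0)^2+a'$ with $a,t_0>0$ and $a'\ge0$. In the linear case put $K(x,x')=x\cdot x'$ and $g(x)=w\cdot x$.

Define a measure $\pi$ on functions $f=g+b$. If $\lambda>0$, let $g$ be a jointly measurable centred Gaussian process with covariance $K/\lambda$. If $\lambda=0$, give $w$ Lebesgue measure. If there is an intercept, take the product with Lebesgue measure for $b$. With $\mu$ the standard normal distribution on $\mathbf R^d$, set

$$Q_f(dx,y)=e^{-\ell\{yf(x)\}}\mu(dx).$$

This is a positive multiple of a continuous distribution. Suppose $\bar H\le H$ and put $\delta=\bar H-H$. Then

$$\int y_0\,\delta(x_0;S)\,dQ_f^{\,n+1}\ge0\qquad\text{for every } f. \tag{A.6}$$

We check that the total mass of $Q_f^{\,n+1}$ is $\pi$-integrable. If $\lambda>0$ and there is no intercept, this mass is bounded and $\pi$ is a probability measure. If $\lambda>0$ and there is an intercept, bound all factors but one by $1$ and integrate the remaining factor over $b$.

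If $\lambda=0$, integration over the coefficients gives at most a constant times $\det(\mathbf X^\top \mathbf X)^{-1/2}$, where $\mathbf X$ is the design matrix of the $n+1$ points. Under $\mu^{n+1}$, this determinant is a constant times a product of independent chi-squared variables. Each has at least $n-d+1\ge2$ degrees of freedom, so the expectation is finite.

Integrating (A.6) with respect to $\pi$ and applying Fubini's theorem gives

$$\sum_{y_1,\dots,y_n}\int\delta(x_0;S)\,W(x_0;S)\,d\mu^{n+1}\ge0, \tag{A.7}$$

where

$$W(x_0;S)=\int\big[e^{-\ell\{f(x_0)\}}-e^{-\ell\{-f(x_0)\}}\big]\prod_{i=1}^ne^{-\ell\{y_if(x_i)\}}\,\pi(df).$$

In finite-dimensional coordinates, the measure $\prod_ie^{-\ell\{y_if(x_i)\}}\pi(df)$ has density proportional to the exponential of minus the quadratic objective (2) or (3). For almost every $S$ it can be normalized, and under it $f(x_0)$ is normal with mean $\hat f(x_0)$.

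The bracket is an odd function of $f(x_0)$ that is positive on $(0,\infty)$. Hence $W$ has the sign of $\hat f(x_0)$. Since $H=1$ where $\hat f(x_0)>0$ and $H=0$ where $\hat f(x_0)<0$, we have $\delta W\le0$. By (A.7), $\delta=0$ almost everywhere on $\{\hat f(x_0)\ne0\}$.

It remains to show that ties are null. If $\hat f$ vanished identically, the zero parameter would be a minimizer, forcing $\sum_iy_iK(\cdot,x_i)=0$. This implies $\sum_iy_ix_i=0$ in the linear case and $\sum_iy_i\varphi(|x_i|^2)=0$ in the kernel case, and both events are null. Otherwise $\hat f$ is a nonzero real-analytic function, whose zero set is null. Therefore $\bar H=H$ almost everywhere, and the two rules have the same error rate for every continuous $P$. ■
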